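\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\vell}{\boldsymbol{\ell}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Walks on hyperplane arrangements:\\ a short correctness proof and a sharp iteration bound}
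\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of correctness of the Walk-on-Arrangement algorithm of \v{C}ern\'y, Hlad\'ik and Rada, which computes rank estimators with $n$ observations and $p$ regressors. One explicit formula replaces Farkas' Lemma, Birkhoff's Theorem and linear programming duality. The original theorem also claims $O(n^{2p-2})$ iterations, with no restriction on pivoting. In this generality the claim is false: for every fixed $p\geq 2$ the worst case has order $n^{2p}$. We prove the original bound for arbitrary pivoting when the model has an intercept, and for all inputs under a pivoting strategy computable in polynomial time.
\end{abstract}

\section{Introduction and motivation}

\subsection{Problem formulation}

The data are a matrix $X\in\RR^{n\times p}$ with rows $\vx_1\T,\dots,\vx_n\T$, a vector $\vy\in\RR^n$ and \emph{scores} $\alpha_1\leq\cdots\leq\alpha_n$. A point $\vbeta\in\RR^p$ has \emph{residuals} $e_j^{\vbeta}\coloneqq y_j-\vx_j\T\vbeta$. We study minimization of
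\begin{equation}\label{eq:F}
F(\vbeta)\coloneqq\max_{\pi\in\Sn}\sum_{i=1}^n\alpha_i e^{\vbeta}_{\pi(i)},
\end{equation}
where $\Sn$ is the symmetric group on $\{1,\dots,n\}$. This function is continuous and convex. When the scores sum to zero, its minimizers are the rank estimators of robust regression \cite{jaeckel}; see \cite{acm} for an overview of their computation. We assume nothing about rank, general position or boundedness.

\subsection{Basic properties}

The terminology is that of \cite{woa}.

\begin{definition}
A permutation $\pi$ is \emph{consistent with $\vbeta$} if $e^{\vbeta}_{\pi(1)}\leq\cdots\leq e^{\vbeta}_{\pi(n)}$. The set $A(\vbeta)$ of \emph{active pairs} consists of all $(i,\pi(i))$ with $1\leq i\leq n$ and $\pi$ consistent with $\vbeta$.
\end{definition}

\begin{observation}[rearrangement inequality]\label{obs:sort}
Every permutation consistent with $\vbeta$ attains the maximum in \eqref{eq:F}.
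\end{observation}

\begin{proof}
If $e^{\vbeta}_{\pi(i)}>e^{\vbeta}_{\pi(i+1)}$, exchanging these two residuals adds $(\alpha_{i+1}-\alpha_i)(e^{\vbeta}_{\pi(i)}-e^{\vbeta}_{\pi(i+1)})\geq0$ to the sum. Finitely many exchanges sort the residuals, and the sorted sequence of values is unique.
\end{proof}

Write $F'(\vbeta;\vell)$ for the right derivative of $d\mapsto F(\vbeta+d\vell)$ at $d=0$. Since $e_j^{\vbeta+d\vell}=e_j^{\vbeta}-d\,\vx_j\T\vell$, we obtain:

\begin{observation}\label{obs:slope}
If $\sigma\in\Sn$ sorts the pairs $(e_j^{\vbeta},-\vx_j\T\vell)$ lexicographically, then $\sigma$ is consistent with $\vbeta+d\vell$ for all small $d\geq0$. Hence $F'(\vbeta;\vell)=-\sum_i\alpha_i\vx_{\sigma(i)}\T\vell$.
\end{observation}

\subsection{Our contribution and related work}

\v{C}ern\'y, Hlad\'ik and Rada \cite{woa} introduced the \emph{Walk-on-Arrangement (WoA)} algorithm. Their Theorem~1 states that, within $O(n^{2p-2})$ iterations, it finds a minimizer of $F$ or correctly reports unboundedness. The algorithm leaves several choices (``pivoting'') free, and the theorem does not restrict them.

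\paragraph{A shorter proof.}
The difficulty lies in the optimality test: a certain linear system must be feasible at every non-optimal point. The proof in \cite{woa}, the only one known to us, obtains a bistochastic matrix from Farkas' Lemma, decomposes it by Birkhoff's Theorem, and applies strong duality to a linear program (LP) with up to $n!$ variables. We write down a solution of the system instead (Lemma~\ref{lem:key}). We also need no theorem on the number of cells of an arrangement. The only outside fact in the proof of Theorem~\ref{thm:main} is the existence of basic optimal solutions of an LP, and it is used only to count iterations.

\paragraph{A correction of the iteration bound.}
\emph{We do not prove the bound $O(n^{2p-2})$ for all inputs and all choices at once, because that statement is false.} It is derived in \cite[Lemma~1]{woa} from the formula for the number of regions of a \emph{central} arrangement, whereas the arrangement in question is affine. (The affine count, $O(n^{2p})$, appears in the companion paper \cite[Lemma~2.1]{class}.) What holds is the following.
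\begin{itemize}
\item Every run is correct and has $O(n^{2p})$ iterations (Theorem~\ref{thm:main}). For every fixed $p\geq2$ this order is attained (Theorem~\ref{thm:long}).
\item Every run has $O(n^{2p-2})$ iterations if $p=1$, if $X$ has a constant column (an intercept), or if the columns of $X$ are dependent (Theorem~\ref{thm:main}).
\item On every input, the choices can be made efficiently so that the run has $O(n^{2p-2})$ iterations (Proposition~\ref{pro:pivot}).
\end{itemize}

\paragraph{Sources of the ideas.}
The ``only if'' part of Lemma~\ref{lem:key} and the analysis of a single descent step follow \cite{woa}. The formula in the ``if'' part is the classical dual solution of an assignment problem with sorted product costs. It is a one-dimensional case of Rockafellar's potential of a cyclically monotone relation \cite{rockafellar}; see \cite{monge} for the related theory of Monge matrices. The dual of the assignment problem has been used to linearize ordered weighted sums, for instance by Chassein and Goerigk \cite{cg}. Counting basic solutions is the usual finiteness argument for the simplex method. Descent along edges with exact line search is classical in $\ell_1$ regression \cite{br} and in rank regression \cite{osborne}, and is suggested for WoA in \cite[Section~3.4]{woa}.

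\section{Analysis of the Walk-on-Arrangement method}

\subsection{Geometry of $F$}

For $i<j$ with $\vx_i\neq\vx_j$, the equation $e_i^{\vbeta}=e_j^{\vbeta}$ defines a hyperplane with normal $\vx_i-\vx_j$. These hyperplanes, at most $N\coloneqq\binom n2$ in number, form the arrangement $\mathfrak A$. The \emph{cell} $C^\pi$ is the polyhedron defined by the $n-1$ inequalities $e^{\vbeta}_{\pi(i)}\leq e^{\vbeta}_{\pi(i+1)}$. By Observation~\ref{obs:sort}, $F$ is affine on each cell.

\begin{definition}
A \emph{flat of codimension $k$} is an intersection of $k$ hyperplanes of $\mathfrak A$ with linearly independent normals; for $k=0$ it is $\RR^p$. A flat of codimension $p-1$ is a \emph{line of $\mathfrak A$}.
\end{definition}

There are at most $\binom Nk\leq n^{2k}$ flats of codimension $k$. Put
\[
\rho\coloneqq\dim\operatorname{span}\{\vx_i-\vx_j\mid 1\leq i<j\leq n\}\leq p.
\]
We have $\rho<p$ exactly when $X\vell$ is a constant vector for some nonzero $\vell$. This covers both an intercept and dependent columns.

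\begin{lemma}[basic optimal solutions; {\cite[Section~8.5]{schrijver}}]\label{lem:basic}
Consider a feasible and bounded LP with inequality constraints whose matrix has rank $k$. There are $k$ linearly independent constraints such that every point satisfying them with equality is an optimal solution.
\end{lemma}

\subsection{The algorithm}

We recall WoA with the numbering of steps used in \cite{woa}. It starts from an arbitrary $\vbeta\in\RR^p$, and each execution of Step~1 opens an iteration.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=2cm,itemsep=2pt]
\item Choose any $\pi$ consistent with $\vbeta$.
\item Minimize $F$ over $C^\pi$. This is a feasible LP.
\item If the LP is unbounded, \texttt{stop} and report that $F$ is unbounded from below.
\item Choose any optimal solution $\vbeta^*$ of the LP.
\item Form the following system in $\vell\in\RR^p$ and $\vr,\vs\in\RR^n$:
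\begin{subequations}\label{eq:sys}
\begin{align}
\alpha_i\vx_j\T\vell+s_i+r_j&\geq0\qquad\text{for all }(i,j)\in A(\vbeta^*),\label{eq:sysa}\\
\textstyle\sum_i s_i+\sum_j r_j&=-1.\label{eq:sysb}
\end{align}
\end{subequations}
\item If it is infeasible, \texttt{stop} and return $\vbeta^*$. Otherwise choose any solution $(\vell^*,\vr^*,\vs^*)$.
\item For each $i<j$ with $\vx_i\T\vell^*\neq\vx_j\T\vell^*$, let $d_{ij}$ be the unique $d$ for which residuals $i$ and $j$ are equal at $\vbeta^*+d\vell^*$. Let $D$ be the set of positive $d_{ij}$.
\item If $D=\emptyset$, \texttt{stop} and report that $F$ is unbounded from below.
\item Choose $d^*\in D$ minimizing $F(\vbeta^*+d\vell^*)$ over $D$, and set $\vbeta\coloneqq\vbeta^*+d^*\vell^*$.
\item Return to Step 1.
\end{enumerate}

\subsection{Correctness theorem}

\begin{theorem}[correctness]\label{thm:main}
For all inputs and all choices, WoA stops, and it returns a minimizer of $F$ or correctly reports that $F$ is unbounded from below. The number of iterations is
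\begin{itemize}
\item[(a)] at most $\binom N\rho+1=O(n^{2\rho})$ in every run;
\item[(b)] at most $\binom N{p-1}+1=O(n^{2p-2})$ if $\vbeta^*+\RR\vell^*$ is a line of $\mathfrak A$ in every execution of Step~9.
\end{itemize}
\end{theorem}

Part (a) gives $O(n^{2p-2})$ whenever $\rho<p$, and the condition in (b) is automatic for $p=1$. The proof rests on one lemma.

\begin{lemma}\label{lem:key}
Let $\vbeta^*\in\RR^p$. A vector $\vell$ extends to a solution $(\vell,\vr,\vs)$ of \eqref{eq:sys} if and only if $F'(\vbeta^*;\vell)\leq-1$.
\end{lemma}

\begin{proof}
Put $e_j\coloneqq e_j^{\vbeta^*}$ and $u_j\coloneqq-\vx_j\T\vell$. Renumber the observations so that the pairs $(e_j,u_j)$ are lexicographically nondecreasing. Then $F'(\vbeta^*;\vell)=\sum_i\alpha_iu_i$ by Observation~\ref{obs:slope}. A pair $(i,j)$ is active exactly when $e_i=e_j$, so \eqref{eq:sysa} reads
\begin{equation}\label{eq:pot}
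s_i+r_j\geq\alpha_iu_j\qquad\text{whenever }e_i=e_j.
\end{equation}
If $(\vell,\vr,\vs)$ is a solution, summing \eqref{eq:pot} over the pairs $(i,i)$ gives $-1\geq F'(\vbeta^*;\vell)$.

Conversely, let $F'(\vbeta^*;\vell)\leq-1$ and define
\begin{equation}\label{eq:formula}
s_i\coloneqq\sum_{k<i}(\alpha_{k+1}-\alpha_k)u_k,\qquad r_j\coloneqq\alpha_ju_j-s_j.
\end{equation}
Fix $j$. The slack $s_i+r_j-\alpha_iu_j$ vanishes at $i=j$, and passing from $i$ to $i+1$ changes it by
\[
(\alpha_{i+1}-\alpha_i)(u_i-u_j).
\]
The indices $i$ with $e_i=e_j$ form an interval on which $u_i$ is nondecreasing. On this interval the slack is therefore nonincreasing up to $j$ and nondecreasing from $j$ on, which proves \eqref{eq:pot}. Finally, $\sum_is_i+\sum_jr_j=\sum_j\alpha_ju_j\leq-1$, and we increase $r_1$ until \eqref{eq:sysb} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The answers are correct.} For Step~3 this is clear. If some $\vbeta'$ has $F(\vbeta')<F(\vbeta^*)$, convexity gives $F'(\vbeta^*;\vbeta'-\vbeta^*)<0$. By Lemma~\ref{lem:key}, a positive multiple of $\vbeta'-\vbeta^*$ then extends to a solution of \eqref{eq:sys}. So Step~6 returns only minimizers.

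After Step~7 put $\delta\coloneqq\min D$, with $\min\emptyset=\infty$. The order of the residuals at $\vbeta^*+d\vell^*$ does not change for $0<d<\delta$. Hence $F$ is affine on this segment, and by Lemma~\ref{lem:key} and continuity,
\[
F(\vbeta^*+d\vell^*)\leq F(\vbeta^*)-d\qquad\text{for all real $d$ with }0\leq d\leq\delta.
\]
This justifies Step~8 and shows that Step~9 strictly decreases $F$. Steps 2--4 do not increase $F$. Thus the values reached in Step~4 strictly decrease along the run, and so do those reached in Step~9.

\emph{Bound (a).} The normals $\vx_{\pi(i)}-\vx_{\pi(i+1)}$ of the constraints of $C^\pi$ span all differences $\vx_i-\vx_j$, so their rank is $\rho$. By Lemma~\ref{lem:basic}, each execution of Step~4 yields a flat of codimension $\rho$ on which $F$ is identically $F(\vbeta^*)$. Distinct values need distinct flats. So Step~4 is executed at most $\binom N\rho$ times, and only a final iteration can miss it.

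\emph{Bound (b).} Suppose Step~9 is executed along a line $L$ of $\mathfrak A$. The points $\vbeta^*+d_{ij}\vell^*$ are exactly those where $L$ meets a hyperplane of $\mathfrak A$ not containing $L$, so they form a set $V_L$ depending only on $L$. By convexity, those with $d_{ij}\leq0$ have value at least $F(\vbeta^*)$. Hence Step~9 reaches the value $\min_{V_L}F$, and $L$ cannot be used again. So Step~9 is executed at most $\binom N{p-1}$ times, and only a final iteration can miss it.
\end{proof}

\subsection{A pivoting strategy with $O(n^{2p-2})$ iterations}

For $\rho<p$, any strategy has the desired bound. For $\rho=p$, the condition in Theorem~\ref{thm:main}(b) can be met with one more LP per iteration. This also provides the efficient computation of improving edges left open in \cite[Section~3.4]{woa}.

\begin{proposition}\label{pro:pivot}
If $\rho=p$, the choices in Steps 4 and 6 can be made so that $\vbeta^*+\RR\vell^*$ is always a line of $\mathfrak A$. For rational data this takes polynomial time per iteration.
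\end{proposition}

\begin{proof}
In Step~4 choose an optimal vertex, which exists by Lemma~\ref{lem:basic}. If \eqref{eq:sys} has a solution, let $\vell^0$ be its direction, and take $\sigma$ from Observation~\ref{obs:slope} for $\vbeta^*$ and $\vell^0$. Consider the polyhedron of all $\vell$ with
\[
\sum_i\alpha_i\vx_{\sigma(i)}\T\vell=1,\qquad
(\vx_{\sigma(i)}-\vx_{\sigma(j)})\T\vell\geq0\quad\text{for all $i<j$ with }e^{\vbeta^*}_{\sigma(i)}=e^{\vbeta^*}_{\sigma(j)}.
\]
It contains a positive multiple of $\vell^0$, and all its points satisfy $F'(\vbeta^*;\vell)=-1$ by Observation~\ref{obs:slope}. Its constraints have rank $p$ because $\vbeta^*$ is a vertex of a cell. So it has a vertex $\vell^*$, which is nonzero and makes $p-1$ independent inequalities tight. The corresponding hyperplanes of $\mathfrak A$ intersect in $\vbeta^*+\RR\vell^*$. By Lemma~\ref{lem:key}, $\vell^*$ is a legal choice in Step~6, with $\vr^*,\vs^*$ given by \eqref{eq:formula}. Solving a rational LP, and finding an optimal vertex when one exists, takes polynomial time \cite[Chapters~13--14]{schrijver}.
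\end{proof}

\subsection{Sharpness for arbitrary pivoting}

This section is not needed for the proofs above. It shows that the bound of \cite{woa} had to be amended.

\begin{theorem}\label{thm:long}
Let $p\geq2$ and let $m\geq3$ be odd. There is an instance with $n=2pm+1$ and $F\geq0$ on which some run of WoA has at least $m^{2p-4}(m^2-1)^2/16$ iterations. For fixed $p$, this is $\Omega(n^{2p})$.
\end{theorem}

The idea is visible for $p=2$. Near the origin, $\mathfrak A$ will be the integer grid, and up to a constant $F$ will interpolate $\beta_1+\beta_2^2$. The run zigzags between neighboring grid lines and gains only $1$ per iteration:
\[
\cdots\to(4,2)\to(-2,3)\to(2,2)\to(-4,3)\to(0,2)\to(2,1)\to(-2,2)\to(0,1)\to(0,0).
\]

\begin{proof}
Put $M\coloneqq m^2$, $R\coloneqq(M-1)/2$ and $Q\coloneqq M^{p-2}$. The number $R$ is even, and the claimed number of iterations is $K\coloneqq QR^2/4$.

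We specify $X$ and $\vy$ by listing the residuals as affine functions of $\vbeta=(\beta_1,\dots,\beta_p)$. With $a$ and $b$ each ranging over the $m$ integers of absolute value at most $(m-1)/2$, they are
\[
\begin{array}{lll}
\text{group }0: & 0, & \\[2pt]
\text{group }k\ \ (1\leq k<p): & 4Mk+\beta_k-ma, & 4Mk+b,\\[2pt]
\text{group }p: & 4Mp+\tfrac12\beta_p-ma, & 4Mp-\tfrac12\beta_p+b.
\end{array}
\]
Group $0$ has one member, and every other group has $2m$. On the box $B\coloneqq[-M,M]^p$, each residual of group $k$ differs from $4Mk$ by less than $2M$. So each group occupies a fixed block of ranks there.

In group $k\geq1$, two residuals of the same type differ by a nonzero constant, and two of different types differ by $\beta_k-(ma+b)$. The number $ma+b$ takes each integer value in $[-R,R]$ exactly once. Hence ties in $B$ occur exactly where some coordinate is an integer in $[-R,R]$.

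Give every rank of group $k$, $1\leq k<p$, the score $M^{k-1}/m$. Give the ranks of group $p$ the scores $2Q,4Q,\dots,4mQ$. Choose the score of group $0$ so that all scores sum to zero. The scores are nondecreasing. The sums in \eqref{eq:F} have average zero over $\Sn$, so $F\geq0$.

\medskip
\textbf{Claim A.} \emph{There is a constant $c$ such that, on $B$,}
\[
F(\vbeta)=c+\sum_{k=1}^{p-1}M^{k-1}\beta_k+Q\,q(\beta_p),\qquad\text{where }q(t)\coloneqq\sum_{j=-R}^{R}\bigl(|t-j|-|j|\bigr).
\]

\emph{Proof of Claim A.} For $1\leq k<p$, group $k$ contributes $M^{k-1}\beta_k$ plus a constant. If $w_1\leq\cdots\leq w_{2m}$ are the residuals of group $p$, that group contributes
\[
Q\sum_i2i\,w_i=Q\sum_{i<j}|w_i-w_j|+Q(2m+1)\sum_iw_i.
\]
The last sum is constant, and so are the terms $|w_i-w_j|$ for residuals of the same type. The remaining terms give $Q\sum_{j=-R}^R|\beta_p-j|$. This proves Claim A.

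\medskip
For each integer $t$ with $|t|\leq R$, the function $q$ has slope $2t-1$ on $[t-1,t]$ and slope $2t+1$ on $[t,t+1]$. As $q(0)=0$, we have $q(t)=t^2$ at these integers.

\medskip
\textbf{Claim B.} \emph{There are integer points $\vz^0,\dots,\vz^{K-1}\in[-R,R]^p$ with $F(\vz^h)=c+h$, whose last coordinates $t_h$ are nonnegative and satisfy $|t_h-t_{h-1}|=1$ for $h\geq1$.}

\emph{Proof of Claim B.} Let $\kappa_h\coloneqq\lfloor\sqrt{h/Q}\rfloor\leq R/2-1$, and let $t_h$ be the element of $\{\kappa_h,\kappa_h+1\}$ with the parity of $h$. Since $\kappa_h-\kappa_{h-1}\in\{0,1\}$, the difference $t_h-t_{h-1}$ is an odd integer in $[-1,2]$, hence $\pm1$. Both $h$ and $Qt_h^2$ lie in $[Q\kappa_h^2,Q(\kappa_h+1)^2]$, so
\[
|h-Qt_h^2|\leq Q(2\kappa_h+1)\leq QR\leq(M^{p-1}-1)/2.
\]
Therefore $h-Qt_h^2=\sum_{k=1}^{p-1}M^{k-1}z^h_k$ with integer digits $z_k^h\in[-R,R]$ (the balanced expansion in base $M$). Take $\vz^h\coloneqq(z^h_1,\dots,z^h_{p-1},t_h)$. This proves Claim B.

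\medskip
\textbf{Claim C.} \emph{For $1\leq h<K$, an iteration starting at $\vz^h$ can end at $\vz^{h-1}$.}

\emph{Proof of Claim C.} There are no ties at the points $\vz^h+\varepsilon\vone$ with $0<\varepsilon<1$, where $\vone=(1,\dots,1)\T$. So one permutation $\pi$ is consistent with all of them, and by continuity with $\vz^h$. Choose it in Step~1. For each $k\leq p$, the function $\beta_k-z_k^h$ is a difference of two residuals and is positive at those points, so it is nonnegative on $C^\pi$. The affine objective of Step~2 agrees with $F$ near $\vz^h+\frac12\vone$. Its gradient is therefore $(1,M,\dots,M^{p-2},Q(2t_h+1))$, which has positive entries. Hence $\vbeta^*=\vz^h$.

Let $\vell^*\coloneqq\vz^{h-1}-\vz^h$ and $g(d)\coloneqq F(\vz^h+d\vell^*)$. By Claims A and B, $g$ is affine on $[0,1]$ with slope $-1$. By Lemma~\ref{lem:key}, $\vell^*$ may be chosen in Step~6. At $d=1$ the ray crosses the hyperplane $\beta_p=t_{h-1}$ of $\mathfrak A$, so $1\in D$. There the slope of $g$ jumps by $2Q$ and becomes positive. By convexity, $d=1$ is the only minimizer of $g$, and Step~9 moves to $\vz^{h-1}$. This proves Claim C.

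\medskip
A run started at $\vz^{K-1}$ can thus open an iteration at each of the $K$ points $\vz^{K-1},\dots,\vz^0$.
\end{proof}

\section{Concluding remarks and comments}

\subsection{The auxiliary system}

Lemma~\ref{lem:key} says more than that \eqref{eq:sys} is feasible at non-optimal points. Up to scaling, Step~6 admits \emph{every} descent direction. This freedom is what the long run of Theorem~\ref{thm:long} exploits.

\subsection{Complexity and pivoting strategies}

For fixed $p\geq2$, unrestricted pivoting can take order $n^{2p}$ iterations, while the strategy of Proposition~\ref{pro:pivot} takes $O(n^{2p-2})$. It was asked in \cite[Section~3.4]{woa} whether the number of iterations is bounded by a polynomial in both $n$ and $p$. For unrestricted pivoting the answer is negative: apply Theorem~\ref{thm:long} with $2p$ larger than the degree of the polynomial and let $m\to\infty$. We do not settle the question for the strategy of Proposition~\ref{pro:pivot} or for steepest descent.

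\end{document}
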